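# Prior Swapping at the Parametric Rate, and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior swapping converts samples from a posterior under a convenient false prior into a posterior under a target prior. From $T$ samples in dimension $d$, Neiswanger and Xing obtain mean integrated squared error $O(T^{-4/(4+d)})$, by an argument that needs a bounded ratio of priors. We ask: *how many false posterior samples are needed when the target prior is arbitrary?*

For data in a known compact set, we first improve their rate to $O(\log T/T)$ under their Lipschitz assumption. For models analytic in the data, we obtain $O(1/T)$ with no bound on the prior ratio. We then let the data size $n$ grow. For models analytic in the parameter, a convex score matching program recovers the target posteriors of all priors on a fixed ball from $\exp(O(\log^2 n))$ samples, where reweighting can need $\exp(\Omega(n))$. For logistic regression we prove a lower bound with the same leading constant in the exponent. Under regularity conditions, polynomially many samples suffice only for exponential families.

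## 1. Introduction

A prior may have to be changed after inference has been run. For instance:

- A normal prior was used for speed, but a sparse or heavy-tailed one is wanted.
- A sensitivity analysis calls for many priors, some in conflict with the data.
- Posterior samples were released without the data, and a later user has different prior information.

Neiswanger and Xing (2017) introduced prior swapping for such changes. They estimate the false posterior density and multiply it by the ratio of the two priors. Their convergence guarantee has a nonparametric rate, and its proof treats the prior ratio as a constant. It therefore leaves out a Laplace target prior paired with a normal false prior. It also does not track the data size $n$, although the false posterior typically has width $n^{-1/2}$ and the target posterior may lie far outside it.

This raises the question of how accurately, and from how many samples, an arbitrary target posterior can be recovered.

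Reweighting or smoothing the samples is informative only where samples fall. We fit pseudo-data to the samples, and show that an accurate fit near the false posterior forces an accurate likelihood elsewhere. For fixed $n$ this gives the parametric rate. For growing $n$ it gives a sharp sample complexity. In logistic regression with a false posterior near the origin and target priors on the ball of radius $R$, the optimal number of samples at fixed accuracy satisfies
$$\log T^*\sim\frac{(\log n)^2}{\operatorname{arsinh}(\boldsymbol\pi/R)}$$
in every fixed dimension. Here $\boldsymbol\pi=3.14\ldots$, and $\pi$ is reserved for priors.

Below we review earlier guarantees, state the methods and theorems, and apply them to regression, location and mixture models. All proofs are in the appendix.

## 2. Methodology

Let the data $x^n=(x_1,\dots,x_n)$ lie in a compact set $\mathcal Z\subset\mathbb R^{d_x}$. Let $\ell(x,\theta)=\log p(x|\theta)$, $\theta\in\mathbb R^d$, be finite, continuous in $x$ and measurable in $\theta$. For pseudo-data $\alpha\in\mathcal Z^n$ and a false prior density $\pi_f$, put
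$$L_\alpha(\theta)=\prod_{j=1}^n p(\alpha_j|\theta),\qquad q_\alpha\propto\pi_fL_\alpha .$$
We assume $\int\pi_f\sup_\alpha L_\alpha<\infty$. The false posterior is $p_f=q_{x^n}$. A target prior $\pi$ gives the target posterior $p\propto\pi L_{x^n}$, which we assume is proper.

We know the model, $\mathcal Z$, $n$ and the priors. We observe independent samples $\tilde\theta_1,\dots,\tilde\theta_T\sim p_f$, but not the data. The task is to estimate $p$. We use the loss $\chi^2(\hat p\|p)=\int(\hat p-p)^2/p$, which controls integrated squared error:
$$\int(\hat p-p)^2\le\|p\|_\infty\,\chi^2(\hat p\|p).\tag{1}$$

### 2.1 Reweighting, Smoothing and Extrapolation

Neiswanger and Xing assume that $p_f$ is bounded, that the target density is Hölder of order two, and that

**(L)** $|\ell(x,\theta)-\ell(x',\theta)|\le L_0|x-x'|$ for all $x,x'\in\mathcal Z$ and $\theta\in\mathbb R^d$.

Their Theorem 2.1 bounds the importance weights of a pseudo-data approximation, with a constant that contains a factor exponential in $n$. Their Theorem 2.2 concerns a kernel-corrected estimate $p_s^{sp}$ and states
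$$\mathbb E\int(p_s^{sp}-p)^2<c\,T^{-4/(4+d)}.\tag{2}$$
The proof absorbs $\pi/\pi_f$ and the normalizing constants into $c$, so it presupposes $\Gamma:=\sup p/p_f<\infty$. The exponent in (2) is the usual one when only smoothness is known. We improve it by making fuller use of the model.

Importance sampling needs roughly $\exp\{\mathrm{KL}(p\|p_f)\}$ samples (Chatterjee and Diaconis, 2018; see also Block and Shetty, 2026). In particular, if $p$ puts substantial mass on a set of $p_f$-probability $e^{-cn}$, exponentially many draws are needed to visit that set. Recent prior adaptation methods, such as that of Zang et al. (2026), use simulated parameter–data pairs and the observed data. Likelihood compression (Huggins et al., 2017; Campbell, 2024) also reads the data.

The closest statistical work is by Daskalakis et al. (2021), who extrapolate a density from truncated samples. They require the $j$th derivative of the log-density to be at most $M^j$, which excludes logistic likelihoods. Their one-dimensional sample bound is exponential in the size of the log-density, which here is of order $n$. Kalavasis et al. (2024) prove transfer inequalities for polynomials without bounded density ratios. Our continuation step follows the balance of truncation error against amplified noise in Demanet and Townsend (2019) and Trefethen (2020).

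### 2.2 Prior Swapping with Fitted Pseudo-Data

In this subsection $n$ is fixed.

**Bounded prior ratios.** Choose a $1/T$-net of $\mathcal Z$ with $O(T^{d_x})$ points. Let $\hat\alpha$ maximize $\prod_tq_\alpha(\tilde\theta_t)$ over $n$-tuples of net points, and put $\hat p\propto\pi L_{\hat\alpha}$.

**Theorem 2.1.** *Under (L), there is $c=c(n,L_0,\mathcal Z)$ such that, for all data and all $T\ge2$,*
$$\mathbb E\,\chi^2(\hat p\|p)\le c\,\Gamma\,\frac{\log T}{T}.$$

By (1), this improves (2) in every dimension, and it uses no smoothness in $\theta$. The proof is a standard covering argument in the tradition of Le Cam (1973). Removing $\Gamma$ takes a different argument.

**Arbitrary prior ratios.** We replace (L) by the following condition.

**(X)** $\pi_f>0$, and $\mathcal Z$ lies in the interior of a closed cube $\mathcal Z'$. Each $\ell(\cdot,\theta)$ is real analytic near $\mathcal Z'$. The function $\ell$ and all its $x$-derivatives are continuous on $\mathcal Z'\times\mathbb R^d$.

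Let $\mathrm{Kol}$ denote the supremum distance between multivariate distribution functions, and let $\hat P_T$ be the empirical law of the samples. Let $\hat\alpha$ minimize $\mathrm{Kol}(q_\alpha,\hat P_T)$ over $\mathcal Z^n$. For an integer $r\ge1$, define
$$A_r(\theta)=1+\max_{1\le|\beta|\le r}\ \sup_{x\in\mathcal Z'}|\partial_x^\beta\ell(x,\theta)|,\qquad \hat p\propto\pi L_{\hat\alpha}\,\mathbf 1\{A_r\le\sqrt T\}.$$

**Theorem 2.2.** *Under (X), there are $r$ and $c$, depending only on the model, $\mathcal Z,\mathcal Z',\pi_f$ and $n$, with the following property. For all data, every target prior with $V:=\mathbb E_p[A_r^2]<\infty$, and all $T\ge2V$,*
$$\mathbb E\,\chi^2(\hat p\|p)\le\frac{cV}{T}.$$

The target prior enters only through one posterior moment, and the pseudo-data need not be identifiable. The order $1/T$ cannot be improved in general. In the normal location model with a normal prior $\pi=\pi_f$, the task is to estimate a normal mean.

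These two estimators use $n$ pseudo-observations and are not claimed to be computationally efficient. The constants in Theorem 2.2 are not explicit. We next control both the computation and the dependence on $n$.

### 2.3 Prior Swapping with Large Data Sets

Fix a closed ball $W$ with an interior point $\theta_*$, and assume the following.

**(W)** $\log\pi_f$ is $C^2$ near $W$. On a fixed complex neighborhood of $W$, the functions $\ell(x,\cdot)$, $x\in\mathcal Z$, are holomorphic, uniformly bounded, and uniformly Lipschitz in $x$.

For a fixed $\kappa\ge1$, let $\mathcal D_n$ be the class of data sets with
$$p_f(\theta)\ge n^{-\kappa}e^{-\kappa n|\theta-\theta_*|^2}\qquad(\theta\in W).\tag{3}$$
The Hessian of $\log p_f$ is $O(n)$ on $W$. Hence (3) holds for suitable $\kappa$ and large $n$ whenever $p_f$ has a mode of height at least one within $O(\sqrt{\log n/n})$ of $\theta_*$.

**Definition.** Let $g>0$ and $\rho=e^{-g}$. A measurable set $K\subset\mathbb R^d$ has *continuation exponent* $g$ if there is $B\ge1$ such that each point of $K$ is the endpoint $\psi(\rho)$ of a path $\psi:[0,\rho]\to\mathbb R^d$ satisfying:

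1. $|\psi(z)-\theta_*|\le Bz$ for $0\le z\le\rho/B$.
2. For all $x,x'\in\mathcal Z$, the function $\ell(x,\psi(z))-\ell(x',\psi(z))$ extends holomorphically to $|z|<1$, with modulus at most $B(1-|z|)^{-B}$.

Under (W), the ball $W$ always has a positive continuation exponent. For some models all of $\mathbb R^d$ does (Appendix A).

**Windowed score matching.** We give the pseudo-data free weights, which makes score matching convex. Let $c_W$ and $r_W$ be the center and radius of $W$, and set $\zeta(\theta)=(1-|\theta-c_W|^2/r_W^2)_+$. For a finitely supported probability measure $\mu$ on $\mathcal Z$, put
$$u_\mu=n\int\ell(x,\cdot)\,d\mu(x),\qquad s_\mu=\nabla\log\pi_f+\nabla u_\mu .$$
We use a weighted objective of the kind introduced by Hyvärinen (2007):
$$J_T(\mu)=\frac1T\sum_{t=1}^T\Big[\tfrac12\zeta^2|s_\mu|^2+\operatorname{div}(\zeta^2s_\mu)\Big](\tilde\theta_t).$$
Samples outside $W$ contribute zero.

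> **Algorithm 1: Prior swapping by windowed score matching**
>
> **Input:** samples $\tilde\theta_1,\dots,\tilde\theta_T\sim p_f$.
>
> 1. Minimize $J_T$, to within $1/T$, over probability measures on a $T^{-3}$-net of $\mathcal Z$.
> 2. By Carathéodory's theorem, replace the result by a measure $\hat\mu=\sum_{j=1}^kw_j\delta_{\alpha_j}$ with $k=O(\log^dT)$ atoms and the same Taylor coefficient vector $\Phi$ (defined in Appendix B.3).
> 3. For any target prior, return $\hat p(\theta)\propto\pi(\theta)\prod_{j=1}^kp(\alpha_j|\theta)^{nw_j}$.

Step 1 is a convex quadratic program with $O(T^{3d_x})$ variables, and step 2 is linear algebra. Neither uses $\pi$ or $\theta_*$.

For $0<\epsilon\le1/10$, write $\log_+=\max(\log,0)$ and
$$\Lambda=\log\frac n\epsilon,\qquad \Psi=\frac\Lambda g\log_+\frac n\Lambda,\qquad \mathcal E=\Lambda+\log n\,\log\Lambda .$$

**Theorem 2.3.** *Assume (W), and let $K$ have continuation exponent $g$. There are constants $C,n_0$, independent of $n$, $\epsilon$ and the data, such that the following holds. If $n\ge n_0$, $x^n\in\mathcal D_n$ and*
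$$\log T\ge\Psi+C\mathcal E,$$
*then with probability at least $1-1/T$, Algorithm 1 satisfies*
$$e^{-\epsilon}p(\theta)\le\hat p(\theta)\le e^{\epsilon}p(\theta)$$
*simultaneously for all $\theta$ and all target priors supported in $K$.*

So the importance weights $p/\hat p$ are within a factor $e^\epsilon$ of one, however different the two priors are. For fixed $\epsilon$, this takes $\exp(O(\log^2n))$ samples and leaves $O(\log^{2d}n)$ pseudo-observations. For a prior not supported in $K$, applying the theorem to its restriction gives total variation error at most $\epsilon+p(K^c)$.

**Lower bounds.** Let $T^*(n,\epsilon)$ be the least $T\ge1$ with the following property. For every prior density on $K$, some estimator has total variation error at most $\epsilon$ with probability at least $3/4$, for all $x^n\in\mathcal D_n$. The estimator may depend on the prior and use unlimited computation.

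In logistic regression, let $x$ be the covariate multiplied by its label $\pm1$, so that $\ell(x,\theta)=-\log(1+e^{-x\cdot\theta})$.

**Theorem 2.4.** *Consider logistic regression in any fixed dimension. Let $\mathcal Z$ be the unit ball, $\pi_f=\mathcal N(0,I)$, $\theta_*=0$ and $K=W=\{|\theta|\le R\}$. Put $g=\operatorname{arsinh}(\boldsymbol\pi/R)$. There are $C,n_0$ such that, for all $n\ge n_0$ and $0<\epsilon\le1/10$,*
$$|\log T^*(n,\epsilon)-\Psi|\le C\mathcal E .$$

We have $\mathcal E=o(\Psi)$ whenever $\log(1/\epsilon)=o(n)$. As $R$ varies, $g$ takes every positive value. The leading term of Theorem 2.3 is therefore optimal for every $g$ and $d$. The lower bound is a worst-case statement, and its hard prior depends on $n$ and $\epsilon$.

Superpolynomial cost is not special to logistic regression. Call the model an *exponential family on $W$* if, on $\mathcal Z\times W$,
$$\ell(x,\theta)=a(x)+b(\theta)+\sum_{i=1}^mS_i(x)\eta_i(\theta)\quad\text{for some finite }m .$$

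**Theorem 2.5.** *Assume (W) and take $K=W$.*

*(a) If the model is an exponential family on $W$, then $T^*(n,\epsilon)\le(n/\epsilon)^C$ for large $n$.*

*(b) Suppose it is not. Assume (L), that $\mathcal Z$ is a ball, and that $\ell$ is $C^1$ in $x$. Assume also that some sequence of data sets satisfies (3) with $\kappa-1$ in place of $\kappa$, and has $\mathbb E_{p_f}|\theta-\theta_*|^{2j}=O(n^{-j/2})$ for each fixed $j$. Then*
$$\log T^*(n,1/10)/\log n\to\infty .$$

## 3. Results for Specific Models

### 3.1 Sparse and Heavy-Tailed Priors in Regression

Logistic regression with a positive false prior satisfies (X), and $A_r(\theta)\le C_r(1+|\theta|)^r$. Suppose that no $\theta\ne0$ has $x_i\cdot\theta\ge0$ for all $i$. Then $L_{x^n}(\theta)\le e^{-c|\theta|}$ for some $c>0$, so every proper target prior has $V<\infty$ and obtains the rate $1/T$.

This includes the Laplace, Student's t and VerySparse priors used by Neiswanger and Xing. With a normal false prior, all three have $\Gamma=\infty$. In linear regression with known normal noise, $A_r\le C(1+|\theta|)^2$, so a fourth posterior moment suffices.

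### 3.2 Robust Location and Mixture Models

In the Student's t location model, $A_r$ is bounded. Theorem 2.2 is then uniform over all target priors. Theorem 2.3 holds with $K=\mathbb R^d$ (Appendix A), so it too places no restriction on the target prior.

For Gaussian mixtures with unknown means, known weights and a known common covariance, $A_r$ grows polynomially. Theorem 2.2 covers every joint prior on the means that has all moments, including priors that make the means attract or repel.

## 4. Conclusion

Fitting pseudo-data gives prior swapping a parametric rate, and for analytic models it does so without a bounded prior ratio. As the data size grows, quasi-polynomially many samples suffice to recover target posteriors in regions that no sample visits. For logistic regression that many are also necessary.

Our results assume independent samples, a known compact data domain and fixed dimensions. Dependent samples and growing dimension remain open.

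# Appendix

## A. Details on the Continuation Exponents

**The ball $W$.** Take an open rectangle $\mathcal U\subset\mathbb C$ that contains $[0,1]$ and is symmetric about the real axis. Choose it so close to $[0,1]$ that $\theta_*+y(\theta-\theta_*)$ lies in the neighborhood from (W) for all $y\in\mathcal U$ and $\theta\in W$.

Let $\omega$ map the unit disc conformally onto $\mathcal U$, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. The definition holds with $\rho=\omega^{-1}(1)$ and $\psi(z)=\theta_*+\omega(z)(\theta-\theta_*)$.

**Student's t location.** Up to a constant, $\ell=-\frac{\lambda+d}2\log(\lambda+|x-\theta|^2)$. It meets the requirements of (W) on a bounded neighborhood with $|\operatorname{Im}\theta|<\sqrt\lambda/2$. For a unit vector $v$,
$$\lambda+|x-\theta_*-tv|^2=(t-w)(t-\bar w),$$
where $w$ lies in a fixed compact subset of the open upper half-plane.

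Substitute $t=y/(1-y)$. The factors $1-y$ cancel in a difference of two log-likelihoods. The remaining factors, $y-w(1-y)$ and $y-\bar w(1-y)$, are uniformly bounded away from zero on $[0,1]$. They therefore have uniformly bounded holomorphic logarithms on a small enough rectangle $\mathcal U$.

Take $\omega,\rho$ as above. To reach $\theta_*+tv$ with $t\ge0$, choose $\gamma\in[0,1)$ with $\omega(\gamma\rho)=t/(1+t)$, and use
$$\psi(z)=\theta_*+v\,\frac{\omega(\gamma z)}{1-\omega(\gamma z)}.$$
These paths are uniformly Lipschitz on $[0,\rho/2]$. Thus $\mathbb R^d$ has a positive continuation exponent.

**Logistic regression.** The requirements of (W) on $\ell$ hold on a bounded neighborhood with $|\operatorname{Im}\theta|<1$. With $w=x\cdot\theta$, we have $\ell=w/2-\log(2\cosh(w/2))$. For real $w,\beta$ and $0\le z<1$,
$$\cosh\frac w2=\prod_{j\ge0}\Big(1+\frac{w^2}{\boldsymbol\pi^2(2j+1)^2}\Big),\qquad 1+\Big(\frac{2z\sin\beta}{1-z^2}\Big)^2=\frac{|1-z^2e^{2\mathrm i\beta}|^2}{(1-z^2)^2}.\tag{4}$$

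Let $g=\operatorname{arsinh}(\boldsymbol\pi/R)$, so that $2\boldsymbol\pi\rho/(1-\rho^2)=R$. For $|\theta|\le R$, take $\psi(z)=(\theta/R)\,2\boldsymbol\pi z/(1-z^2)$. Define $\beta_j$ by $\sin\beta_j=x\cdot\theta/(R(2j+1))$. Then (4) gives
$$\log\cosh\frac{x\cdot\psi(z)}2=\sum_{l\ge1}z^{2l}\,\frac4l\sum_{j\ge0}\sin^2(l\beta_j).$$
Since $|\sin l\beta|\le l|\sin\beta|$, the $l$th coefficient is at most $5l$. The series is holomorphic in the unit disc and is $O((1-|z|)^{-2})$. The linear term $x\cdot\psi(z)/2$ obeys the same bound. Hence the ball of radius $R$ has continuation exponent $g$.

## B. Proofs of the Theorems

Constants $c,C>0$ may change between occurrences. They may depend on $n$ in B.1 and B.2 only. If $q'\propto qw$ with $w\ge0$, then
$$\chi^2(q'\|q)=\frac{\operatorname{Var}_q(w)}{(\mathbb E_qw)^2}\le\frac{\mathbb E_q(w-1)^2}{(\mathbb E_qw)^2}.\tag{5}$$

### B.1 Proof of Theorem 2.1

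Rounding the data to the net gives $\alpha^0$ with $q_{\alpha^0}\ge e^{-2nL_0/T}p_f$. Therefore $\prod_t(q_{\hat\alpha}/p_f)(\tilde\theta_t)\ge e^{-2nL_0}$.

Put $H_\alpha^2=\int(\sqrt{q_\alpha}-\sqrt{p_f})^2$. For fixed $\alpha$,
$$\mathbb E\prod_t(q_\alpha/p_f)^{1/2}(\tilde\theta_t)=(1-H_\alpha^2/2)^T .$$
Markov's inequality and a union bound give
$$\Pr(H_{\hat\alpha}^2>u)\le e^{nL_0}(CT)^{nd_x}e^{-Tu/2}.$$
Integrating the minimum of this bound and one yields $\mathbb EH_{\hat\alpha}^2\le C\log T/T$.

By (L), the ratio $w=q_{\hat\alpha}/p_f$ lies in $[e^{-2b},e^{2b}]$, where $b=nL_0\operatorname{diam}\mathcal Z$. So $(w-1)^2\le C(\sqrt w-1)^2$. Since $\hat p\propto pw$ and $p\le\Gamma p_f$, (5) gives $\chi^2(\hat p\|p)\le C\Gamma H_{\hat\alpha}^2$. ∎

### B.2 Proof of Theorem 2.2

We use three published facts.

- The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967).
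- For an open Euclidean set $\Omega$, an ideal of $C^\infty(\Omega)$ generated by finitely many real analytic functions is closed (Malgrange, 1966, Chapter VI).
- For independent samples from any law $P$ on $\mathbb R^d$, $\Pr(\sqrt T\,\mathrm{Kol}(\hat P_T,P)>u)\le C_de^{-c_du^2}$ (Kiefer and Wolfowitz, 1958).

Using finite generation to obtain uniform inequalities is the Bautin ideal method; see Françoise and Yomdin (1997). Cârstea (2026) uses Noetherianity for Hölder stability from finitely many measurements. Here we need a linear bound, with controlled growth in $\theta$.

**Finitely many parameter values control all others.** For $(\alpha,x^n)\in(\mathcal Z')^{2n}$, define
$$G_\theta(\alpha,x^n)=\log\frac{L_\alpha(\theta)}{L_{x^n}(\theta)}-\log\frac{L_\alpha(0)}{L_{x^n}(0)}.$$
By Frisch's theorem, the ideal generated by all the $G_\theta$ is generated by some $G_{\theta_1},\dots,G_{\theta_N}$. Let $\Omega$ be the interior of $(\mathcal Z')^{2n}$, and let $I$ be the ideal these $N$ functions generate in $C^\infty(\Omega)$. It contains every $G_\theta$, and it is closed by Malgrange's theorem.

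The map $(h_i)\mapsto\sum_ih_iG_{\theta_i}$ is thus a continuous linear surjection between the Fréchet spaces $C^\infty(\Omega)^N$ and $I$, so it is open. The image of $\{\sum_i\sup_{\mathcal Z^{2n}}|h_i|<1\}$ therefore contains all elements of $I$ that are small in some $C^r$ seminorm, $r\ge1$, on a compact subset of $\Omega$. By homogeneity, every linear combination $G$ of the $G_\theta$ satisfies
$$|G|\le C\|G\|_{C^r((\mathcal Z')^{2n})}\,\Sigma\quad\text{pointwise on }\mathcal Z^{2n},\qquad\Sigma:=\max_i|G_{\theta_i}|.\tag{6}$$
As $\mathcal Z'$ is convex, $\|G_\theta\|_{C^r}\le C(A_r(\theta)+A_r(0))\le CA_r(\theta)$.

**The samples control these values.** Put $\theta_0=0$. The map $\theta\mapsto G_\theta$ is continuous into $C^r$. By (6), there are fixed cubes $R_i$ around $\theta_i$, $0\le i\le N$, such that $|G_\xi-G_{\theta_i}|\le\Sigma/4$ on $\mathcal Z^{2n}$ for all $\xi\in R_i$.

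Now $\log(q_\alpha/p_f)(\xi)=G_\xi+c_0$, where $c_0$ does not depend on $\xi$. Hence
$$\lambda_i:=\log\frac{q_\alpha(R_i)}{p_f(R_i)}$$
is within $\Sigma/4$ of $G_{\theta_i}+c_0$. Since $G_0=0$, we get $\Sigma\le2\max_i|\lambda_i|+\Sigma/2$.

By dominated convergence, $\alpha\mapsto q_\alpha$ is continuous in total variation. Compactness then bounds all $q_\alpha(R_i)$ away from zero. Thus
$$\Sigma\le4\max_i|\lambda_i|\le C\,\mathrm{Kol}(q_\alpha,p_f).$$
The definition of $\hat\alpha$ gives $\mathrm{Kol}(q_{\hat\alpha},p_f)\le2\,\mathrm{Kol}(\hat P_T,p_f)$. Combining these bounds with (6), for all $\theta$,
$$|G_\theta(\hat\alpha,x^n)|\le\frac{bA_r(\theta)}{\sqrt T},\qquad b:=C\sqrt T\,\mathrm{Kol}(\hat P_T,p_f).$$

**The risk bound.** We have $\hat p\propto pw$ with $w=e^{G_\theta}\mathbf 1\{A_r\le\sqrt T\}$. Also $p(A_r>\sqrt T)\le V/T\le1/2$. Consequently
$$\mathbb E_pw\ge e^{-b}/2,\qquad\mathbb E_p(w-1)^2\le(1+b^2e^{2b})V/T .$$
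By (5), $\chi^2(\hat p\|p)\le4e^{2b}(1+b^2e^{2b})V/T$. The Kiefer–Wolfowitz inequality gives $b$ a uniform sub-Gaussian tail, so taking expectations finishes the proof. ∎

### B.3 Proof of Theorem 2.3

Write $\tau=\log T$. We may assume that $n$ is large and $T\ge n$. Let $\mu_0$ be the empirical measure of the data, and set
$$f_\mu=u_\mu-u_{\mu_0},\qquad F_\mu=\mathbb E_{p_f}[\zeta^2|\nabla f_\mu|^2].$$
Then $J_T(\mu)-J_T(\mu_0)$ is the sample mean $\bar Y_\mu$ of
$$Y_\mu=\tfrac12\zeta^2|\nabla f_\mu|^2+(\zeta^2\nabla\log p_f+2\zeta\nabla\zeta)\cdot\nabla f_\mu+\zeta^2\Delta f_\mu .$$
The last two terms equal $\operatorname{div}(p_f\zeta^2\nabla f_\mu)/p_f$. Since $\zeta$ vanishes on $\partial W$, we have $\mathbb EY_\mu=F_\mu/2$.

**Step 1: discretization.** Fix $a\in(0,1)$ so that the closed polydisc of radius $a$ about each point of $W$ lies in the neighborhood from (W). Cauchy's estimates give
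$$|\partial^\beta f_\mu|\le Cn\,\beta!\,a^{-|\beta|}\quad\text{on }W.\tag{7}$$
Likewise $|\nabla\log p_f|\le Cn$ on $W$, so $|Y_\mu|\le Cn^2$. Changing $u_\mu$ by $\delta$ in $C^2(W)$, within this family, changes $Y_\mu$ and $F_\mu$ by at most $Cn\delta$.

Cover $W$ by finitely many cubes of half-side $a/2$ with centers $c\in W$. At each center, expand $u_\mu/n$ in powers of $(\theta-c)/a$. Let $\Phi(\mu)$ list the coefficients of degree at most $C_0\tau$. The map $\Phi$ is linear, has at most $C\tau^d$ coordinates, and is uniformly bounded. The twice-differentiated series converge geometrically on the cubes. So, for a large constant $C_0$,
$$\|u_\mu-u_{\mu'}\|_{C^2(W)}\le Cn\big(\|\Phi(\mu)-\Phi(\mu')\|_\infty+T^{-3}\big).\tag{8}$$

By (8), step 2 of the algorithm changes $J_T$ by at most $Cn^2T^{-3}\le C/T$. Rounding $\mu_0$ to the net of $\mathcal Z$ does the same, by (W) and Cauchy's estimates. Therefore
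$$\bar Y_{\hat\mu}\le C/T.\tag{9}$$

Discretizing the range of $\Phi$ at scale $T^{-3}$ gives a deterministic family $\mathcal M$ of measures with $\log|\mathcal M|\le C\tau^{d+1}$. For each $\mu$, some member of $\mathcal M$ approximates both $Y_\mu$, uniformly, and $F_\mu$ to within $C/T$.

**Step 2: a variance bound.** We control second derivatives by first derivatives. Yakovlev et al. (2025) use weighted interpolation inequalities for a similar purpose.

Fix $\mu$ and a coordinate derivative $\partial$. Put $m=\lceil\tau\rceil$ and $b_j=(\mathbb E_{p_f}[\zeta^{2j}(\partial^jf_\mu)^2])^{1/2}$. Integration by parts and Cauchy–Schwarz give, for $2\le j\le m$,
$$b_j^2=-\int_W\partial^{j-1}f_\mu\;\partial\big(p_f\zeta^{2j}\partial^jf_\mu\big)\le b_{j-1}(b_{j+1}+Db_j),\qquad D=C(n+m).$$

Let $Q=2em/a$, and suppose $b_2>(mD+Q)b_1$. The inequality forces $b_1>0$. It also shows inductively that each successive ratio $b_{j+1}/b_j$ is smaller than the previous one by at most $D$. These ratios thus remain at least $Q$ for $j\le m$. By (7),
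$$b_2\le Q^{1-m}b_{m+1}\le CnQ^{1-m}(2m/a)^{m+1}\le Cnm^2e^{-m}.$$
Whether or not the supposition holds, we obtain $b_2\le Cn\tau^2(b_1+1/T)$. The terms of $Y_\mu$ without second derivatives have second moment at most $Cn^2F_\mu$. Summing over coordinates,
$$\mathbb EY_\mu^2\le Cn^2\tau^4(F_\mu+T^{-2}).$$

Apply Bernstein's inequality and a union bound. With probability at least $1-1/T$, every $\mu\in\mathcal M$ satisfies
$$\frac{F_\mu}2-\bar Y_\mu\le C\sqrt{\frac{n^2\tau^{d+5}(F_\mu+T^{-2})}T}+\frac{Cn^2\tau^{d+1}}T\le\frac{F_\mu}4+\frac{Cn^2\tau^{d+5}}T .$$
Together with (9) and the approximation property of $\mathcal M$, this yields
$$F_{\hat\mu}\le Cn^2\tau^{d+5}/T.\tag{10}$$
The rest of the proof is deterministic on this event. Write $f=f_{\hat\mu}$.

**Step 3: a uniform bound near $\theta_*$.** Let $Q_s=\theta_*+[-s,s]^d$. Fix $s_0\le a/2$ with $Q_{s_0}\subset\operatorname{int}W$, and let $n^{-1/2}\le s\le s_0$. By (3), the average of $|\nabla f|^2$ over $Q_s$ is at most $Cn^{\kappa+d/2}e^{\kappa dns^2}F_{\hat\mu}$.

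On $Q_s$, each first derivative of $f$ is within $CnT^{-3}$ of its Taylor polynomial at $\theta_*$ of degree $O(\tau)$. A polynomial of degree $l$ on a cube has supremum at most $(l+1)^d$ times its root mean square. This follows by expanding in tensor Legendre polynomials and using $\sum_{j\le l}(2j+1)=(l+1)^2$. Hence (10) gives
$$\sup_{Q_s}|f-f(\theta_*)|\le\eta(s):=(n\tau)^Ce^{Cns^2}T^{-1/2}.\tag{11}$$

**Step 4: continuation.** Fix a point of $K$ and its path $\psi$. The function $G(z)=f(\psi(z))-f(\theta_*)$ extends holomorphically to the unit disc, with $|G(z)|\le2nB(1-|z|)^{-B}$. Set
$$\sigma=\min\Big\{\frac\rho B,\frac{s_0}B,\frac g4,\frac14,\sqrt{\frac\Lambda n}\Big\},\qquad\nu=\Big\lceil\frac{\Lambda+(B+1)\log\Lambda}{g-2\sigma}\Big\rceil .$$
By (11), $|G|\le\eta(B\sigma)$ on $[0,\sigma]$. Let $P$ be the polynomial of degree at most $\nu$ interpolating $G$ at $z_j=j\sigma/\nu$, $0\le j\le\nu$. Lagrange's formula gives
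$$|P(\rho)|\le\eta(B\sigma)\sum_{j=0}^\nu\frac{(\nu/\sigma)^\nu}{j!(\nu-j)!}\le\eta(B\sigma)(2e/\sigma)^\nu.\tag{12}$$

For large $n$, we have $\nu\ge4$ and $1-1/\nu\ge(1+\rho)/2$. Hermite's remainder formula is
$$G(\rho)-P(\rho)=\frac1{2\boldsymbol\pi\mathrm i}\oint_{|z|=1-1/\nu}\frac{G(z)}{z-\rho}\prod_{j=0}^\nu\frac{\rho-z_j}{z-z_j}\,dz .$$
Use $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$, and $\nu\le C\Lambda$. For large $n$ this gives
$$|G(\rho)-P(\rho)|\le Cn\nu^B\Big(\frac\rho{1-1/\nu-\sigma}\Big)^{\nu+1}\le Cn\nu^Be^{-(g-2\sigma)\nu}\le\frac{C\epsilon}\Lambda\le\frac\epsilon4 .$$

It remains to bound (12). We have
$$\nu\le\Lambda/g+C\sigma\Lambda+C\log\Lambda,\qquad2\log(2e/\sigma)\le\log_+(n/\Lambda)+C .$$
Since $\sigma\log(2e/\sigma)$ is bounded, $2\nu\log(2e/\sigma)\le\Psi+C\mathcal E$. Also $n\sigma^2\le\Lambda$. Thus (12) is at most $\epsilon/4$ once $\tau-C\log\tau\ge\Psi+C\mathcal E$. The left side is increasing for large $\tau$, and $\log(\Psi+C\mathcal E)=O(\log\Lambda)$. So this condition follows from the hypothesis of the theorem with a larger constant.

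We have shown $\sup_K|f-f(\theta_*)|\le\epsilon/2$. For any prior supported in $K$, we have $\hat p=pe^f/\mathbb E_pe^f$, and the claim follows. ∎

### B.4 Proof of Theorem 2.4

We first record a form of Le Cam's two-point argument.

**Lemma B.1.** *Let $K$ be a closed ball. Suppose two data sets in $\mathcal D_n$ have continuous likelihoods $L,L'$ on $K$, and that $f=\log(L/L')$ satisfies $\max_Kf-\min_Kf\ge20\epsilon$. Then their false posteriors satisfy*
$$T^*(n,\epsilon)\ge\frac{\log2}{\chi^2(p_f'\|p_f)}.$$

*Proof.* Choose balls $S_0,S_1\subset K$ of equal volume with $\inf_{S_1}f-\sup_{S_0}f\ge10\epsilon$. Take $\pi\propto L^{-1}\mathbf 1_{S_0\cup S_1}$. Then $p(S_1)=1/2$ and $p'(S_1)\le1/(1+e^{10\epsilon})$. Since $\epsilon\le1/10$, the target posteriors are at total variation distance at least $\frac12\tanh(5\epsilon)>2\epsilon$.

A successful estimator therefore distinguishes the two data sets with both error probabilities at most $1/4$. The two sample laws are then at total variation distance at least $1/2$. Since $4\,\mathrm{TV}^2\le\chi^2$, this implies $1\le(1+\chi^2(p_f'\|p_f))^T-1$. ∎

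The upper bound in Theorem 2.4 follows from Theorem 2.3 and Appendix A. For the lower bound we may assume $\Lambda\le\min(1,g/4)\,n$, since otherwise $\Psi=O(\Lambda)$.

**Two nearly indistinguishable designs.** For $m\ge1$ and $0\le i<m$, let
$$t_i=\sin\frac{\boldsymbol\pi i}m,\qquad t_i'=\sin\frac{\boldsymbol\pi(i+1/2)}m,\qquad h_m(u)=\sum_{i=0}^{m-1}\log\frac{\cosh(t_i'u/2)}{\cosh(t_iu/2)}.$$
Define $y_j\in[0,1)$ by $2y_j/(1-y_j^2)=|u|/(\boldsymbol\pi(2j+1))$. Apply (4) and the identity $\prod_{i<m}(1-we^{2\boldsymbol\pi\mathrm i\,i/m})=1-w^m$. They give the exact formula
$$h_m(u)=2\sum_{j\ge0}\log\frac{1+y_j^{2m}}{1-y_j^{2m}} .$$
It follows that
$$h_m(R)\ge4\rho^{2m},\qquad0\le h_m(u)\le|u|^{2m}\quad(u\in\mathbb R).\tag{13}$$
The first bound holds because $y_0=\rho$ at $u=R$. For $|u|\le1$, the second follows from $h_m\le8\sum_jy_j^{2m}$ and $y_j\le|u|/(2\boldsymbol\pi(2j+1))$. For $|u|\ge1$, use that $\log\cosh$ is 1-Lipschitz, which gives $h_m(u)\le\boldsymbol\pi|u|/4$.

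Now choose
$$m=\Big\lfloor\frac{\Lambda-2\log\Lambda}{2g}\Big\rfloor,\qquad N=\Big\lfloor\frac n{4m}\Big\rfloor .$$
For large $n$, we have $1\le m\le n/8$ and $N\ge n/(8m)$. With $e_1,\dots,e_d$ the coordinate vectors, the first data set consists of:

- $N$ copies of the pair $\{t_ie_1,-t_ie_1\}$ for each $i$;
- $\lfloor n/(4d)\rfloor$ copies of the pair $\{e_l,-e_l\}$ for each $l\le d$;
- zeros in the remaining positions.

The second data set uses $t_i'$ in place of $t_i$. The linear terms of $\ell$ cancel within each pair, so
$$f(\theta)=\log(L/L')(\theta)=2Nh_m(\theta_1).$$

Both log-likelihoods are maximal at zero and have Hessian at least $-(n/4)I$. Both false posteriors are therefore at least $(2\boldsymbol\pi)^{-d/2}e^{-(n/8+1/2)|\theta|^2}$, so both data sets lie in $\mathcal D_n$ for large $n$. Moreover $f(0)=0$, while (13) gives, for large $n$,
$$f(Re_1)\ge\frac nm e^{-2gm}\ge\frac{\epsilon\Lambda^2}m\ge2g\Lambda\epsilon\ge20\epsilon .$$

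**Distance between the false posteriors.** All data lie on coordinate axes, so $p_f$ is a product density. Its first marginal is proportional to $e^{-U(u)}$, where $cn\min(u^2,|u|)\le U(u)\le nu^2$. Evaluating the gamma integrals and using $m\le n$,
$$\mathbb E_{p_f}\theta_1^{4m}\le C\sqrt n\int u^{4m}\big(e^{-cnu^2}+e^{-cn|u|}\big)\,du\le(Cm/n)^{2m}.$$
By (13), $\mathbb E_{p_f}f^2\le\delta:=n^2(Cm/n)^{2m}$.

Suppose $\delta\le1/4$. Since $f\ge0$, we have $|e^{-f}-1|\le f$ and $\mathbb E_{p_f}e^{-f}\ge1/2$. Then (5) gives $\chi^2(p_f'\|p_f)\le4\delta$, and Lemma B.1 gives $T^*\ge\log2/(4\delta)$. For $\delta>1/4$, this last inequality is trivial.

Finally, $2m=\Lambda/g-O(\log\Lambda)$, so
$$\log T^*\ge2m\log\frac n{Cm}-2\log n-C\ge\Psi-C\mathcal E .\qquad∎$$

### B.5 Proof of Theorem 2.5

Put $h_\theta(x)=\ell(x,\theta)-\ell(x,\theta_*)$. Let $\mathcal V$ be the span of the functions $\theta\mapsto h_\theta(x)-h_\theta(x')$ on $W$, for $x,x'\in\mathcal Z$. Expanding in a basis shows that the model is an exponential family on $W$ exactly when $\dim\mathcal V<\infty$.

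**(a)** Consider the subspace of $\mathcal V$ whose Taylor polynomials of degree $j$ at $\theta_*$ vanish. These subspaces decrease with $j$, and their intersection is zero by analyticity. Hence one of them is zero. For that $j$, equivalence of norms in finite dimensions gives, for small $s$,
$$\sup_{Q_s}|v|\ge(cs^j-Cs^{j+1})\sup_W|v|\qquad(v\in\mathcal V).$$

Apply this to $v=f_{\hat\mu}-f_{\hat\mu}(\theta_*)\in\mathcal V$ with $s=n^{-1/2}$. The proof of (11) required only that $n$ be large and $T\ge n$. So, with probability at least $1-1/T$,
$$\sup_W|v|\le(n\log T)^CT^{-1/2}.$$
This is at most $\epsilon/2$ when $T$ is a large enough fixed power of $n/\epsilon$. We conclude as in Theorem 2.3.

**(b)** Fix $j\ge1$ and put $m=\binom{j+d}d+1$. Constants may now depend on $j$. Since $\dim\mathcal V=\infty$, there are $\theta_1,\dots,\theta_m\in W$ at which evaluation maps $\mathcal V$ onto $\mathbb R^m$.

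Set $h=(h_{\theta_1},\dots,h_{\theta_m})$. The differences $h(x)-h(x')$ span $\mathbb R^m$, and hence so do the directional derivatives of $h$ at interior points of $\mathcal Z$. Choose interior points $y_i$ and directions $v_i$, $i\le m$, whose derivatives form a basis. By the inverse function theorem, $t\mapsto\sum_ih(y_i+t_iv_i)$ is injective near $0\in\mathbb R^m$.

The degree-$j$ Taylor polynomial at $\theta_*$ of $\sum_i\ell(y_i+t_iv_i,\cdot)$ depends continuously on $t$ and has $m-1$ coefficients. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points of a small sphere.

We obtain two lists of observations whose log-likelihood difference $f$ has zero Taylor polynomial of degree $j$ at $\theta_*$. By the injectivity above, $f$ is not constant on $W$. Repeat both lists a fixed number of times, so that $\max_Wf-\min_Wf\ge2$. By (L), $f$ is bounded on $\mathbb R^d$. Hence $|f(\theta)|\le C|\theta-\theta_*|^j$ everywhere.

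Substitute each list for the first observations of the data set in the hypothesis. By (L), this changes the false posterior by a factor bounded above and below independently of $n$. Both new data sets thus lie in $\mathcal D_n$ for large $n$ and retain the moment bound. By (5),
$$\chi^2(p_f'\|p_f)\le C\,\mathbb E_{p_f}f^2\le Cn^{-j/2}.$$
Lemma B.1 gives $T^*(n,1/10)\ge cn^{j/2}$ for large $n$. Since $j$ was arbitrary, the claim follows. ∎
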